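\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\ox}{\bar{x}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}

\title{A Short Convergence Proof for a Proximal Newton-Type Method under Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The paper gives a short, self-contained proof of the theorem of Mordukhovich, Yuan, Zeng, and Zhang on superlinear and quadratic convergence of their proximal Newton-type method under metric $q$-subregularity. One comparison between the residuals of the problem and of its quadratic model, applied at two points, yields both the length of the step and the rate. One Lyapunov function then yields localization of the iterates, acceptance of unit steps, and convergence of the whole sequence. The algorithm is unchanged and the hypotheses are slightly weaker. The same tools recover the other three convergence theorems for the method, including the higher-than-quadratic rate, whose original proof has recently been questioned.

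\medskip
\noindent{\bf Key words.} Composite convex optimization, proximal Newton methods, metric subregularity, nonisolated solutions, superlinear convergence

\section{Introduction}

This paper concerns the {\em composite convex optimization problem}
\begin{equation}\label{prob}
\min_{x\in\R^n}~F(x):=f(x)+g(x)
\end{equation}
with a smooth {\em loss function} $f$ and a possibly nonsmooth {\em regularizer} $g$. At an iterate $x^k$, a {\em proximal Newton-type method} approximately minimizes the model
\begin{equation}\label{model}
Q_k(x):=f(x^k)+\nabla f(x^k)^T(x-x^k)+\tfrac12(x-x^k)^TH_k(x-x^k)+g(x),
\end{equation}
where the matrix $H_k$ is close to $\nabla^2f(x^k)$.

For positive definite Hessians, fast convergence of such methods was proved by Lee, Sun, and Saunders \cite{LSS} and by Byrd, Nocedal, and Oztoprak \cite{BNO}. Fischer \cite{Fischer} developed a local framework for nonisolated solutions, and Yue, Zhou, and So \cite{YZS} analyzed an inexact regularized method under the Luo--Tseng error bound. Mordukhovich, Yuan, Zeng, and Zhang \cite{MYZZ} then proposed the globally convergent algorithm studied here. Their main result \cite[Theorem~4.1]{MYZZ} assumes metric $q$-subregularity of $\partial F$, with $q\in(\frac12,1]$, at a single limiting point. It asserts that unit steps are eventually taken, that the whole sequence converges, and that the residual decreases with order $\rho+q$, where $\rho$ is the regularization exponent. Nonconvex variants appear in \cite{LPWY,DK}.

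The closest subsequent work, and the shortest derivation of this rate known to us, is that of Lee and Wright \cite[Section~2]{LW}, who treat generalized equations with H\"older continuous Jacobians. Like \cite{MYZZ}, they bound the step by writing a perturbed inclusion at a shifted trial point, and they estimate the new residual in a second computation. Their error bound is imposed on a whole sublevel set of the residual, so the iterates need not be kept near one point. In \cite{MYZZ} this localization takes an induction with explicit radii and a geometric series, followed by a separate argument for convergence.

We work under the {\em standing assumptions} of \cite{MYZZ}.

\begin{assumption}\label{ass} The data of \eqref{prob} satisfy the following conditions:
\begin{itemize}
\item[{\bf(i)}] $f\colon\R^n\to\R$ is convex and twice continuously differentiable, and $\nabla f$ is Lipschitz continuous with constant $L_1>0$.
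\item[{\bf(ii)}] $g\colon\R^n\to(-\infty,\infty]$ is proper, convex, lower semicontinuous, and continuous relative to its domain.
\item[{\bf(iii)}] The set $\X$ of minimizers of $F$ is nonempty. We write $F^*:=\min F$.
\end{itemize}
\end{assumption}

Formally, \cite{MYZZ} allows a lower semicontinuous convex $f$ with an open domain on which $\nabla f$ is Lipschitz continuous. Such an $f$ is bounded on bounded subsets of its domain. The domain is therefore also closed and equals $\R^n$, so (i) loses nothing.

The {\em contributions} of the paper are the following.
\begin{itemize}
\item[\bf(1)] We obtain the step bound and the rate from a {\em single estimate}: near $x^k$, the residuals of \eqref{prob} and \eqref{model} almost coincide. The nearest solution of \eqref{prob} therefore almost solves the model. This forces the trial point to be close to it, and so the trial point almost solves \eqref{prob}.
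\item[\bf(2)] We replace the localization and convergence arguments by the {\em monotonicity of one function}, namely the distance to the limiting point plus the square root of the residual norm. No radius is computed and no series is summed.
\item[\bf(3)] We deduce the other theorems of \cite{MYZZ} from the same tools. They concern global convergence, subregularity of order $q>1$, and non-Lipschitzian Hessians.
\end{itemize}

The ingredients have clear precedents. Comparing the step with the nearest solution goes back at least to Yamashita and Fukushima \cite{YF}. Proposition~\ref{two} is a two-point form of Pang's error bound argument \cite{Pang}. For the $l_1$ regularizer and a nonsingular Hessian, an estimate of this kind is paired with a comparison of residuals in \cite[Theorem~4.2]{BNO}. The comparison is also used, at the trial point, in \cite[Lemma~2.2]{LW}. Our Lyapunov function rests on an inequality of Caristi's type \cite{Caristi} and is related to the capture argument of \cite{ABS}. What we claim is the simplification obtained by combining these ideas as in (1) and (2).

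Section~\ref{sec:pre} proves two elementary estimates for residuals. Section~\ref{sec:alg} states the algorithm and verifies its global convergence. Section~\ref{sec:loc} contains the main theorem and its counterpart for $q>1$, and Section~\ref{sec:nonlip} treats non-Lipschitzian Hessians. The main theorem depends only on Propositions~\ref{two} and~\ref{eb} and Lemmas~\ref{step} and~\ref{lyap}. No result of the papers cited above is assumed.

\section{Preliminaries from Convex and Variational Analysis}\label{sec:pre}

Here we collect the tools needed below. Norms are Euclidean or induced by the Euclidean norm, and $\B_\ve(x)$ is the open ball of radius $\ve$ around $x$. We use the following textbook facts \cite{BC}. The subdifferential $\partial g$ is monotone, and $\partial F=\nabla f+\partial g$. The {\em proximal mapping} $\Prox_g:=(I+\partial g)^{-1}$ is single-valued and nonexpansive on $\R^n$. By its definition,
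\begin{equation}\label{prox}
e=x-\Prox_g(x-v)\quad\Longleftrightarrow\quad e-v\in\partial g(x-e).
\end{equation}
Consequently, the {\em prox-gradient residual}
\[
\G(x):=x-\Prox_g\big(x-\nabla f(x)\big)
\]
vanishes exactly on the closed convex set $\X$. It is Lipschitz continuous with constant $2+L_1$, and hence
\begin{equation}\label{upper}
\|\G(x)\|\le(2+L_1)\dist(x;\X)\quad\mbox{for all }x\in\R^n.
\end{equation}

The first proposition says that the residual of a strongly convex quadratic model is bi-Lipschitz.

\begin{proposition}\label{two}
Let $b\in\R^n$ and $\alpha>0$, and let the matrix $H$ satisfy $\langle u,Hu\rangle\ge\alpha\|u\|^2$ for all $u$. Then $r(x):=x-\Prox_g(x-Hx-b)$ satisfies
\[
\frac{\alpha}{1+\|H\|}\|x-y\|\le\|r(x)-r(y)\|\le(1+\|H\|)\|x-y\|\quad\mbox{for all }x,y\in\R^n.
\]
\end{proposition}
\begin{proof}
Put $u:=x-y$ and $w:=r(x)-r(y)$. By \eqref{prox} and the monotonicity of $\partial g$ we have $\langle w-Hu,u-w\rangle\ge0$. Thus
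\[
\alpha\|u\|^2+\|w\|^2\le\langle w,u+Hu\rangle\le(1+\|H\|)\|u\|\,\|w\|.
\]
Dropping either term on the left gives one of the two inequalities.
\end{proof}

Next we recall the regularity condition under which the method is analyzed.

\begin{definition}
Let $\ox\in\X$ and $q>0$. The mapping $\partial F$ is {\sc metrically $q$-subregular} at $(\ox,0)$ if there are $\kappa,\ve>0$ such that
\begin{equation}\label{subreg}
\dist(z;\X)\le\kappa\|v\|^q\quad\mbox{whenever }z\in\B_\ve(\ox)\mbox{ and }v\in\partial F(z).
\end{equation}
For $q=1$ it is called {\sc metrically subregular}.
\end{definition}

Subregularity gives a converse to \eqref{upper}. This is known from \cite{DL} for $q=1$ and from \cite[Proposition~2.4]{MYZZ} for $q\le1$; we include the standard argument.

\begin{proposition}\label{eb}
If \eqref{subreg} holds with $q\in(0,1]$, then there is $\kappa'>0$ such that $\dist(x;\X)\le\kappa'\|\G(x)\|^q$ for all $x$ near $\ox$.
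\end{proposition}
\begin{proof}
For $x$ near $\ox$ we have $\|\G(x)\|\le1$ and $z:=x-\G(x)\in\B_\ve(\ox)$. By \eqref{prox}, $\G(x)-\nabla f(x)+\nabla f(z)\in\partial F(z)$. Hence
\[
\dist(x;\X)\le\|\G(x)\|+\dist(z;\X)\le\big(1+\kappa(1+L_1)^q\big)\|\G(x)\|^q.\qedhere
\]
\end{proof}

\section{The Algorithm and Its Global Convergence}\label{sec:alg}

In this section we recall the method of \cite{MYZZ}. Write $s_k:=\|\G(x^k)\|$, and let
\[
r_k(x):=x-\Prox_g\big(x-\nabla f(x^k)-H_k(x-x^k)\big)
\]
be the residual of the model \eqref{model}.

\begin{method}[proximal Newton-type method of \cite{MYZZ}]\label{alg}
Fix $x^0\in\dom g$, $C>F(x^0)$, $\theta,\sigma,\gamma\in(0,1)$, $\nu\in[0,1)$, $\rho\in(0,1]$, and $\bar\alpha,c,\varrho,M>0$. For $k=0,1,\ldots$ perform the following steps.
\begin{enumerate}
\item Pick a positive semidefinite matrix $B_k$ with $\|B_k\|\le M$.
\item Put $\alpha_k:=\min\{\bar\alpha,cs_k^\rho\}$ and $H_k:=B_k+\alpha_kI$.
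\item Find a trial point $\hx^k=x^k+d^k$ such that
\begin{equation}\label{inexact}
\|r_k(\hx^k)\|\le\nu\min\{s_k,s_k^{1+\varrho}\}\quad\mbox{and}\quad Q_k(\hx^k)\le Q_k(x^k).
\end{equation}
\item If $k\ge1$, $\|\G(\hx^k)\|\le\sigma\vartheta_k$, and $F(\hx^k)\le C$, then {\em accept} $\hx^k$: put $t_k:=1$ and $\vartheta_{k+1}:=\|\G(\hx^k)\|$, and skip Step~5. Otherwise put $\vartheta_{k+1}:=\vartheta_k$, where $\vartheta_0:=s_0$.
\item Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\ldots\}$ with
\[
F(x^k+td^k)\le F(x^k)-\theta\alpha_kt\|d^k\|^2.
\]
\item Put $x^{k+1}:=x^k+t_kd^k$.
\end{enumerate}
\end{method}

If $s_k=0$, then $x^k$ is optimal and the method stops. We therefore consider infinite sequences with $s_k>0$ for all $k$. The second condition in \eqref{inexact} keeps all points $\hx^k$ and $x^k$ in the convex set $\dom g$. Define
\[
K_0:=\{0\}\cup\{k+1\mid\hx^k\mbox{ is accepted in Step~4}\},
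\]
and note that $\vartheta_k=s_k$ for $k\in K_0$. With $\Lambda:=1+M+\bar\alpha$, Proposition~\ref{two} gives
\begin{equation}\label{bilip}
\Lambda^{-1}\alpha_k\|x-y\|\le\|r_k(x)-r_k(y)\|\le\Lambda\|x-y\|\quad\mbox{for all }x,y\in\R^n.
\end{equation}

The following global result is not used in later sections. It is \cite[Theorem~3.1]{MYZZ}, with one adjustment: the line search test is printed there for $\theta\in(0,1)$ but verified with $\theta/2$ in place of $\theta$, so we take $\theta<\frac12$. The local results place no such restriction on $\theta$.

\begin{theorem}\label{global}
Let $\theta<\frac12$. Then Step~{\rm5} is well defined and $\liminf_{k\to\infty}s_k=0$. If $\{x^k\}$ is bounded, then $F(x^k)\to F^*$ and all limiting points of $\{x^k\}$ lie in $\X$.
\end{theorem}
\begin{proof}
The Lipschitz continuity of $\nabla f$, the convexity of $g$, and the second condition in \eqref{inexact} give
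\[
F(x^k+td^k)-F(x^k)\le-\tfrac t2(\alpha_k-L_1t)\|d^k\|^2\quad\mbox{for }t\in[0,1].
\]
So Step~5 ends with $t_k\ge\min\{1,\gamma(1-2\theta)\alpha_k/L_1\}$. Since $r_k(x^k)=\G(x^k)$, \eqref{inexact} and \eqref{bilip} also give $\|d^k\|\ge(1-\nu)s_k/\Lambda$.

If $K_0$ is finite, all late iterations use Step~5. Then $\alpha_kt_k\|d^k\|^2\to0$ because $F\ge F^*$, and the two lower bounds force $s_k\to0$. If $K_0$ is infinite, then $s_k=\vartheta_k\to0$ along $K_0$, since each acceptance gives $\vartheta_{k+1}\le\sigma\vartheta_k$.

Now let $\{x^k\}$ be bounded. Along any subsequence with $s_k\to0$, all limiting points lie in $\X$, and so $F(x^k)\to F^*$ by Assumption~\ref{ass}(ii). This covers the whole sequence if $K_0$ is finite. Otherwise use $F^*\le F(x^k)\le F(x^j)$, where $j$ is the last element of $K_0$ not exceeding $k$. The final claim follows from the lower semicontinuity of $F$.
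\end{proof}

\section{Superlinear and Quadratic Convergence under Metric $q$-Subregularity}\label{sec:loc}

This section proves the main theorem. Fix $\ox\in\X$. A statement about the index $k$ holds {\em locally} if there is $\ve>0$ such that it holds for all large $k$ with $x^k\in\B_\ve(\ox)$. We write $a_k=O(b_k)$ if $a_k\le\lambda b_k$ holds locally for some $\lambda>0$, and $a_k=o(b_k)$ if it holds locally for each $\lambda>0$. These symbols do not presuppose that $x^k\to\ox$, and they take their usual meaning once this is known. By \eqref{upper} we have $s_k=o(1)$, so $\alpha_k=cs_k^\rho$ locally.

Let $\pi^k$ be the projection of $x^k$ onto $\X$, and let
\[
E_k(y):=\nabla f(y)-\nabla f(x^k)-H_k(y-x^k).
\]
Since $\Prox_g$ is nonexpansive, the two residuals satisfy
\begin{equation}\label{compare}
\|\G(y)-r_k(y)\|\le\|E_k(y)\|\quad\mbox{for all }y\in\R^n.
\end{equation}
The first lemma applies this comparison at $\pi^k$ and then at $\hx^k$.

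\begin{lemma}\label{step}
Let $\partial F$ be metrically $q$-subregular at $(\ox,0)$, let $\nabla^2f$ be Lipschitz continuous around $\ox$, and suppose that
\[
0<\rho\le q\le1,\qquad\varrho\ge\rho,\qquad\|B_k-\nabla^2f(x^k)\|=O(s_k^\rho).
\]
Then $\|d^k\|=O(s_k^q)$ and $\|\G(\hx^k)\|=O(s_k^{\rho+q})$.
\end{lemma}
\begin{proof}
We have $\|H_k-\nabla^2f(x^k)\|=O(s_k^\rho)$. For any points $y^k$ with $\|y^k-x^k\|=O(s_k^q)$, Taylor's formula and $\rho\le q$ therefore give
\begin{equation}\label{key}
\|\G(y^k)-r_k(y^k)\|\le\|E_k(y^k)\|=O(s_k^{2q})+O(s_k^{\rho+q})=O(s_k^{\rho+q}).
\end{equation}
By Proposition~\ref{eb} we may take $y^k=\pi^k$. As $\G(\pi^k)=0$, this shows that $\|r_k(\pi^k)\|=O(s_k^{\rho+q})$. By \eqref{inexact} and $1+\varrho\ge\rho+q$, also $\|r_k(\hx^k)\|=O(s_k^{\rho+q})$. Hence \eqref{bilip} yields
\[
\|d^k\|\le\|\pi^k-x^k\|+\frac{\Lambda}{\alpha_k}\|r_k(\hx^k)-r_k(\pi^k)\|=O(s_k^q).
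\]
We may thus take $y^k=\hx^k$ in \eqref{key} as well, which gives $\|\G(\hx^k)\|=O(s_k^{\rho+q})$.
\end{proof}

The second lemma passes from one step to the whole sequence.

\begin{lemma}\label{lyap}
Let $\ox\in\X$ be a limiting point of $\{x^k\}_{k\in K_0}$. Suppose that $\|\G(\hx^k)\|=o(s_k)$ and that $\|d^k\|=o(s_k^\beta)$ for some $\beta>0$. Then $\hx^k$ is accepted in Step~{\rm4} for all large $k$, and $x^k\to\ox$.
\end{lemma}
\begin{proof}
Consider the continuous function
\[
V(x):=\|x-\ox\|+\|\G(x)\|^\beta,\qquad V(\ox)=0.
\]
Locally we have $\|d^k\|+\|\G(\hx^k)\|^\beta\le s_k^\beta$. By the triangle inequality and the hypothesis on $\G(\hx^k)$, there are $\ve>0$ and $\bar k\ge1$ such that
\begin{equation}\label{decr}
V(\hx^k)\le V(x^k)\ \mbox{ and }\ \|\G(\hx^k)\|\le\sigma s_k\quad\mbox{if }k\ge\bar k\mbox{ and }V(x^k)<\ve.
\end{equation}
Since $F(\ox)<C$, we may shrink $\ve$ so that $F\le C$ on $\B_\ve(\ox)\cap\dom g$.

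By the choice of $\ox$, some $k\ge\bar k$ satisfies $k\in K_0$ and $V(x^k)<\ve$. For any such $k$ we have $\vartheta_k=s_k$, and \eqref{decr} gives $\|\G(\hx^k)\|\le\sigma\vartheta_k$ and $\hx^k\in\B_\ve(\ox)\cap\dom g$. So $\hx^k$ is accepted, $k+1\in K_0$, and $V(x^{k+1})\le V(x^k)<\ve$. Thus $k+1$ is again such an index. From then on every trial point is accepted and $V(x^k)$ is nonincreasing. A subsequence of $V(x^k)$ tends to $V(\ox)=0$, so $\|x^k-\ox\|\le V(x^k)\to0$.
\end{proof}

The main result now follows. It contains \cite[Theorem~4.1]{MYZZ}, which has the same conclusions under the stronger requirements $\rho\in[\frac12,q]$ and $\|B_k-\nabla^2f(x^k)\|=O(\|\G(x^k)\|)$.

\begin{theorem}\label{main}
Let $\{x^k\}$ be generated by Algorithm~{\rm\ref{alg}}, and let $\ox\in\X$ be a limiting point of $\{x^k\}_{k\in K_0}$. Suppose that $\partial F$ is metrically $q$-subregular at $(\ox,0)$ with $q\in(\frac12,1]$, that $\nabla^2f$ is Lipschitz continuous around $\ox$, and that
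\[
1-q<\rho\le q,\qquad\varrho\ge\rho,\qquad\|B_k-\nabla^2f(x^k)\|=O(\|\G(x^k)\|^\rho).
\]
Then $x^k\to\ox$, and there are $k_0$ and $C_0>0$ such that
\begin{equation}\label{rate}
t_k=1\quad\mbox{and}\quad\|\G(x^{k+1})\|\le C_0\|\G(x^k)\|^{\rho+q}\quad\mbox{for all }k\ge k_0.
\end{equation}
Moreover, $\dist(x^k;\X)^{1/k}\to0$. If $q=\rho=1$, then there is $\tilde C_0>0$ such that
\begin{equation}\label{quad}
\dist(x^{k+1};\X)\le\tilde C_0\dist(x^k;\X)^2\quad\mbox{for all }k\ge k_0.
\end{equation}
\end{theorem}
\begin{proof}
Since $q>\frac12$ and $\rho+q>1$, Lemma~\ref{step} supplies the hypotheses of Lemma~\ref{lyap} with $\beta=\frac12$. Hence $x^k\to\ox$, and $t_k=1$ and $x^{k+1}=\hx^k$ for large $k$. The second estimate of Lemma~\ref{step} is now \eqref{rate}. It gives $s_{k+1}/s_k\to0$ and thus $s_k^{1/k}\to0$, so $\dist(x^k;\X)^{1/k}\to0$ by Proposition~\ref{eb}. If $q=\rho=1$, then Proposition~\ref{eb}, \eqref{rate}, and \eqref{upper} give in turn
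\[
\dist(x^{k+1};\X)=O(s_{k+1})=O(s_k^2)=O\big(\dist(x^k;\X)^2\big).\qedhere
\]
\end{proof}

\begin{remark}
For $q=\rho=1$ the iterates themselves converge Q-quadratically. Indeed, $s_{j+1}\le\sigma s_j$ and $\|d^j\|=O(s_j)$ for large $j$, so
\[
\|x^{k+1}-\ox\|\le\sum_{j>k}\|d^j\|=O(s_{k+1})=O(s_k^2)=O(\|x^k-\ox\|^2).
\]
\end{remark}

\begin{remark}
The proof is no longer in the wider parameter range of \cite{LW}. In Lemma~\ref{step}, let $\nabla^2f$ be only H\"older continuous of order $p\in(0,1]$ around $\ox$, and allow any $\rho,q\in(0,1]$. Put $\varphi(a):=a+\min\{pa,\rho\}$. If $\|y^k-x^k\|=O(s_k^a)$ with $a>0$, the bound in \eqref{key} becomes $O(s_k^{\varphi(a)})$. Using it at $\pi^k$ gives $\|d^k\|=O(s_k^b)$ with $b:=\varphi(q)-\rho\le q$. If $b>0$, using it at $\hx^k$ gives $\|\G(\hx^k)\|=O(s_k^{\varphi(b)})$, where
\[
\varphi(b)=\min\big\{\rho+q,\ (1+p)q,\ (1+p)(q+pq-\rho)\big\}.
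\]
This is the order in \cite[Theorem~2.4]{LW}. Whenever it exceeds $1$, we have $b>0$ and Lemma~\ref{lyap} applies with $\beta=b/2$.
\end{remark}

We close the section with the case $q>1$, which is \cite[Theorem~4.2]{MYZZ}. Lee and Wright \cite[footnote~2]{LW} object that its original proof needs Proposition~\ref{eb} with an exponent $q>1$, which subregularity does not provide. The following proof uses no such bound, so the theorem holds as stated.

\begin{theorem}\label{higher}
Let $\{x^k\}$ be generated by Algorithm~{\rm\ref{alg}} with $\rho\in(0,1]$, and let $\ox\in\X$ be a limiting point of $\{x^k\}_{k\in K_0}$. Suppose that $\partial F$ is metrically $q$-subregular at $(\ox,0)$ with $q>1$, that $\nabla^2f$ is Lipschitz continuous around $\ox$, that $\|B_k-\nabla^2f(x^k)\|=O(s_k^\rho)$, and that $\varrho\ge q(1+\rho)-1$. Then $t_k=1$ for large $k$, $x^k\to\ox$, and
\[
\dist(x^{k+1};\X)=O\big(\dist(x^k;\X)^{q(1+\rho)}\big).
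\]
\end{theorem}
\begin{proof}
Treating $\|v\|\le1$ and $\|v\|>1$ separately shows that \eqref{subreg} also holds with exponent $1$ and constant $\max\{\kappa,\ve\}$. Theorem~\ref{main} with exponent $1$ gives $x^k\to\ox$ and $t_k=1$ for large $k$, while \eqref{key} gives $\|E_k(\hx^k)\|=O(s_k^{1+\rho})$. Put $e^k:=r_k(\hx^k)$ and $z^k:=\hx^k-e^k$. Then $\|e^k\|=O(s_k^{q(1+\rho)})$ by \eqref{inexact}, and $z^k\to\ox$. By \eqref{prox},
\[
v^k:=e^k+\nabla f(z^k)-\nabla f(\hx^k)+E_k(\hx^k)\in\partial F(z^k),
\]
and $\|v^k\|\le(1+L_1)\|e^k\|+\|E_k(\hx^k)\|=O(s_k^{1+\rho})$. For large $k$, \eqref{subreg} at $z^k$ yields
\[
\dist(x^{k+1};\X)\le\|e^k\|+\kappa\|v^k\|^q=O(s_k^{q(1+\rho)}),
\]
and \eqref{upper} completes the proof.
\end{proof}

\section{Superlinear Convergence without Lipschitz Continuity of the Hessian}\label{sec:nonlip}

The same two-point argument proves the remaining result \cite[Theorem~5.1]{MYZZ}. There the Lipschitz continuity of $\nabla^2f$ is replaced by the following structure.

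\begin{assumption}\label{struct}
We have $f(x)=h(Ax)+\langle b,x\rangle$, where $A\in\R^{m\times n}$, $b\in\R^n$, and $h\colon\R^m\to(-\infty,\infty]$ is convex and strictly convex on its domain. Moreover, $B_k=A^TD_kA$ for some matrices $D_k$.
\end{assumption}

\begin{theorem}\label{nonlip}
Let $\{x^k\}$ be generated by Algorithm~{\rm\ref{alg}} with $\rho\in(0,1)$, and let $\ox\in\X$ be a limiting point of $\{x^k\}_{k\in K_0}$. Suppose that Assumption~{\rm\ref{struct}} holds, that $\partial F$ is metrically subregular at $(\ox,0)$, and that $\|B_k-\nabla^2f(x^k)\|\to0$. Then $t_k=1$ for large $k$, $x^k\to\ox$, and $\dist(x^{k+1};\X)=o\big(\dist(x^k;\X)\big)$.
\end{theorem}
\begin{proof}
As in \cite{MYZZ}, we use that any two solutions have the same image under $A$; otherwise their midpoint would have a value below $F^*$. The matrices $B_k$ and $\nabla^2f(x)$ vanish on $\ker A$, and hence on differences of solutions.

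Let $\|y^k-x^k\|=o(1)$. Then $E_k(y^k)=(N_k-\alpha_kI)(y^k-x^k)$, where
\[
N_k:=\int_0^1\nabla^2f\big(x^k+t(y^k-x^k)\big)\,dt-B_k,\qquad\|N_k\|=o(1).
\]
Subtracting from $y^k$ and $x^k$ their projections onto $\X$ does not change the vector $N_k(y^k-x^k)$. Its norm is thus at most $\|N_k\|\big(\dist(y^k;\X)+\dist(x^k;\X)\big)$. By \eqref{compare} and Proposition~\ref{eb},
\begin{equation}\label{key2}
\|\G(y^k)-r_k(y^k)\|\le o\big(\|\G(y^k)\|+s_k\big)+\alpha_k\|y^k-x^k\|.
\end{equation}

Since $\|\pi^k-x^k\|=O(s_k)$, taking $y^k=\pi^k$ gives $\|r_k(\pi^k)\|=o(s_k)$. Also $\|r_k(\hx^k)\|=o(s_k)$ by \eqref{inexact}. Hence \eqref{bilip} yields $\alpha_k\|d^k\|=o(s_k)$, that is, $\|d^k\|=o(s_k^{1-\rho})$. We may now take $y^k=\hx^k$ in \eqref{key2}. This gives $\|\G(\hx^k)\|=o\big(\|\G(\hx^k)\|+s_k\big)$, and so $\|\G(\hx^k)\|=o(s_k)$. Lemma~\ref{lyap} with $\beta=1-\rho$ shows that $t_k=1$ for large $k$ and that $x^k\to\ox$. Finally, Proposition~\ref{eb} and \eqref{upper} give
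\[
\dist(x^{k+1};\X)=O(s_{k+1})=o(s_k)=o\big(\dist(x^k;\X)\big).\qedhere
\]
\end{proof}

\end{document}
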